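# Hausdorff Dimension of α-Fractal Functions of Several Variables: Exact Formulas and Sharp Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the graphs of non-affine fractal interpolation functions (FIFs) of any number of variables, including the α-fractal functions built from neural network operators. We prove that such a function either has a continuous partial derivative or has a graph whose Hausdorff dimension is given by an entropy formula. This holds on all uniform $N_1\times\dots\times N_d$ grids, on all partitions of an interval, and on all sufficiently fine grids in the plane, for constant or positive variable scaling factors. For constant factors on an arbitrary grid, we compute the box dimension and decide exactly when the two dimensions agree. On anisotropic grids they usually differ. The results for constant factors need only $C^1$ data, and counterexamples show that they fail for Lipschitz data. In particular, the dimension dichotomy for Weierstrass-type functions holds for $C^1$ generators of any number of variables and fails in every Hölder class of exponent less than one.

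## 1. Introduction

Barnsley [5] introduced fractal interpolation to model data that are too irregular for polynomials or splines. Navascués [21] developed it into a method of approximation, which attaches to a function $f$ a family of α-fractal functions $f^\alpha$. Surfaces were constructed by Massopust [19], Dalla [7] and many others. Recently Bhat, Khan and Mursaleen [6] used the neural network operators of Qian and Yu [22] in this construction. In all these settings the scaling factors are meant to control the dimension of the graph, so it is a basic problem to compute that dimension.

Most results concern the box dimension; see [1, 14] and [6, Proposition 4.1]. The Hausdorff dimension is harder. For non-degenerate affine FIFs of one variable it follows from the theorem of Bárány, Hochman and Rapaport [3], as explained in [4]. For Weierstrass-type functions, Shen [24] treated the cosine. Ren and Shen [23] proved that an analytic generator gives either an analytic function or a graph of the expected dimension, and Liu [18] extended this to real bases. Li, Pan, Tong and Xu [16] obtained the dichotomy for $C^r$ generators with $r>1$, from a general theorem on planar repellers. The recent preprint [26] treats both dimensions of fractal interpolation surfaces, including the bilinear construction on uniform square grids, and uses horizontal sections for its lower bound. We claim no novelty for that class of surfaces.

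In this paper we allow any number of variables, general smooth data, and grids that contract the variables at different rates. The last feature changes the answer. Consider an α-fractal surface with $C^2$ data and constant factors $\alpha_{ij}>0$ on a uniform $N\times M$ grid, where $N\le M$. Unless $f^\alpha$ is $C^1$, we obtain
$$
\dim_H G(f^\alpha)=\max\Big\{2,\ 1+\log_N\sum_{i=1}^N\Big(\sum_{j=1}^M\alpha_{ij}\Big)^{\log N/\log M}\Big\},
$$
$$
\dim_B G(f^\alpha)=\max\Big\{2,\ 2+\log_M\Big(\frac1N\sum_{i,j}\alpha_{ij}\Big)\Big\}.
$$
The general formula is Theorem 5.3. Its lower bound holds on every grid (Theorem 4.4). Theorem 5.4 gives the box dimension and the criterion for equality on every grid. Theorem 6.1 gives the counterexamples below $C^1$.

The main step is Proposition 4.3. Its counterpart for dominated $C^{1+\varepsilon}$ planar horseshoes is [16, Theorem 1.1], and a projection theorem for affine systems in any dimension is proved in [17]. As in [16], we follow Wu's idea [25] of comparing two nearby projections. In place of a sumset theorem, we resample a point alternately on the fibres of the two projections. This produces a random walk that preserves the projected measure exactly, and the Berry–Esseen theorem finishes the argument. Gaussian approximation plays a related role in Hochman's work [11]. Our upper bounds adapt the methods of McMullen [20], Kenyon and Peres [13] and Barański [2] for self-affine carpets and sponges.

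We recall the operators used in [6], which will serve as examples.

**Definition 1.1** ([22]). Let $\rho$ be nondecreasing, equal to $0$ on $(-\infty,-m]$ and equal to $1$ on $[m,\infty)$. For $f\in C[0,1]$ put
$$S_{n,\rho}(f,x)=\sum_{k=0}^n f(k/n)\big[\rho(2m(nx-k)+m)-\rho(2m(nx-k)-m)\big].$$

## 2. Fractal interpolation on rectangular grids

Throughout, $Q=[0,1]^d$ and $G(F)$ is the graph of $F$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants.

For $k=1,\dots,d$, divide $[0,1]$ into $N_k\ge2$ intervals. The cells $Q_i$ of the resulting grid are indexed by $i=(i_1,\dots,i_d)\in\mathcal I=\prod_k\{1,\dots,N_k\}$. Let $L_i:Q\to Q_i$ be the affine bijection that acts increasingly on each coordinate. For a word $w=w_1\cdots w_n$ put $L_w=L_{w_1}\circ\dots\circ L_{w_n}$ and $Q_w=L_wQ$. The cell $Q_w$ has sides $a_1(w),\dots,a_d(w)$ and volume $|Q_w|$. We write $w|m$ for the first $m$ letters of $w$, and $\bar a=\max_{i,k}a_k(i)<1$.

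A *FIF* is a continuous function $F:Q\to\mathbb R$ such that
$$F(L_ix)=\alpha_i(x)F(x)+q_i(x),\qquad \|\alpha_i\|_\infty<1,\quad i\in\mathcal I.\tag{2.1}$$
Suppose that $f,b\in C(Q)$ agree on $\partial Q$, and put $q_i=f\circ L_i-\alpha_ib$. The contraction principle, applied to the continuous functions equal to $f$ on $\partial Q$, gives a solution of (2.1). This is the *α-fractal function* $f^\alpha$ with base function $b$. The choice in [6] is $b=S_{n,\rho}f$. In several variables one may take $b=f-\prod_k(\mathrm{Id}-S^{(k)}_{n,\rho})f$, where $S^{(k)}_{n,\rho}$ acts on $x_k$.

In Sections 3–5 we assume one of the following.

- **(H1)** The $\alpha_i$ are nonzero constants and $q_i\in C^1(Q)$. If some $\alpha_i$ is negative, then for each $k$ the line sums $\sum_{i_k}\alpha_i$ are not all equal to $1$.
- **(H2)** The $\alpha_i$ are positive functions and $\alpha_i,q_i\in C^2(Q)$.

We call $F$ *rough in direction $k$* if it has no continuous derivative $\partial F/\partial x_k$ on $Q$.

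Iterating (2.1) gives $F\circ L_w=\alpha_wF+q_w$, where
$$\alpha_{iw}=(\alpha_i\circ L_w)\,\alpha_w,\qquad q_{iw}=(\alpha_i\circ L_w)\,q_w+q_i\circ L_w.\tag{2.2}$$
Hence $\|q_w\|_{C^1}$ and $\|\nabla\log|\alpha_w|\|_\infty$ are bounded uniformly in $w$. In particular $|\alpha_w(x)|\asymp|\alpha_w(y)|$ for $x,y\in Q$. The words of length $n$ give another system of the form (2.1) for the same $F$, which we call the $n$-th iterate.

**Definition 2.1.** Let $s=(s_i)\in(0,1)^{\mathcal I}$, let $p$ be a probability vector on $\mathcal I$, and let $\prec$ be an ordering of the directions with last element $k$. Put
$$\chi_0=-\sum_ip_i\log s_i,\qquad \chi_j=-\sum_ip_i\log a_j(i).$$
Let $H_j$ be the conditional entropy under $p$ of $i_j$ given $(i_l)_{l\prec j}$. Define
$$D_\prec(p)=\sum_{j=1}^d\frac{H_j}{\chi_j}+1-\frac{\chi_0}{\chi_k}.$$
Let $D^k(s)$ be the maximum of $D_\prec(p)$ over all $p$ and all orderings ending in $k$, and let $D(s)=\max_kD^k(s)$.

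Under (H1), put $D^k=D^k((|\alpha_i|)_i)$. Under (H2), use the iterates and put $D^k=\limsup_nD^k((\|\alpha_w\|_\infty)_{|w|=n})$. In both cases let $D=\max_kD^k$, and call $k$ *dominant* if $D^k=D$.

For constant factors the two definitions agree, because conditional entropy is subadditive and concave. Gibbs' inequality gives $H_j\le\chi_j$.

For fixed $p$, it is best to order the directions by increasing $\chi_j$, and ties do not matter. Indeed, placing $j$ immediately before $l$ rather than immediately after it gains $J(1/\chi_j-1/\chi_l)$. Here $J\ge0$ is the conditional mutual information of $i_j$ and $i_l$, increased by $\chi_0$ if these are the last two directions.

**Proposition 2.2.** *Suppose that each partition is uniform and $N_1\le\dots\le N_d$. Define $\beta_k=\beta_k(i_1,\dots,i_k)$ by*
$$\beta_d=\log_{N_d}(N_ds_i),\qquad \beta_{k-1}=\log_{N_k}\Big(\frac1{N_k}\sum_{i_k}N_k^{\beta_k}\Big).$$
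*Then $D(s)=D^d(s)=d+\beta_0$.*

*Proof.* Define conditional probabilities by
$$p^*(i_k\mid i_1,\dots,i_{k-1})=N_k^{\beta_k-\beta_{k-1}-1}.\tag{2.3}$$
For the natural ordering, Gibbs' inequality gives $H_k/\log N_k\le1-\mathbb E_p\beta_k+\mathbb E_p\beta_{k-1}$, with equality when $p=p^*$. Sum over $k$ and add $1-\chi_0/\log N_d=\mathbb E_p\beta_d$. ∎

## 3. Magnifications of a fractal interpolation function

In this section we magnify $F$ along one direction and study how the limit depends on the place of magnification. These limits are versions of the bilateral series of [12, 18] and the projections of [15, 23].

Take the direction to be the last one. Write $x=(u,v)$ with $v=x_d$, and put $\bar x=(u,0)$, $\partial=\partial/\partial v$, $a=a_d$ and $i=(i',i_d)$. A *past* is a sequence $\xi=(\dots,\xi_{-1},\xi_0)$ in $\mathcal I$. Let $w^n$ be the word formed by its last $n$ letters. We call $\xi$ *admissible* if $\sum_na(w^n)/|\alpha_{w^n}(0)|<\infty$. Appending a word to an admissible past gives an admissible past.

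**Lemma 3.1.** *For admissible $\xi$, the following limit exists uniformly on $Q$:*
$$Y_\xi(x):=\lim_{n\to\infty}\frac{F(L_{w^n}x)-F(L_{w^n}\bar x)}{\alpha_{w^n}(\bar x)}=R_\xi(x)F(x)-F(\bar x)+\Gamma_\xi(x).\tag{3.1}$$
*Here $R_\xi,\Gamma_\xi,\partial R_\xi,\partial\Gamma_\xi$ are continuous, $R_\xi(\bar x)=1$, $\Gamma_\xi(\bar x)=0$, and $R_\xi\asymp1$ uniformly in $\xi$. If $\alpha_i,q_i\in C^2$, all four functions belong to $C^1(Q)$.*

*Proof.* Write $w=w^n$ and $w^{n+1}=iw$. We use the uniform norm, or the $C^1$ norm when the data are $C^2$. By (2.2), $\nabla\log|\alpha_{iw}|-\nabla\log|\alpha_w|$ has norm $O(\bar a^n)$. Hence $R_\xi(x)=\lim\alpha_w(x)/\alpha_w(\bar x)$ exists and has the stated properties.

Put $g_n(x)=\partial q_w(x)/\alpha_w(\bar x)$. By (2.2),
$$g_{n+1}(x)=\frac{\alpha_i(L_wx)}{\alpha_i(L_w\bar x)}g_n(x)+a(w)\frac{(\partial\alpha_i)(L_wx)\,q_w(x)+(\partial q_i)(L_wx)}{\alpha_{iw}(\bar x)}.$$
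In norm, the first factor is $1+O(\bar a^n)$ and the last term is $O(a(w)/|\alpha_w(0)|)$. Thus $g_n$ converges to some $g$. Since $F\circ L_w=\alpha_wF+q_w$, formula (3.1) holds with $\Gamma_\xi(u,v)=\int_0^vg(u,y)\,dy$. ∎

Two consequences will be used. First, $Y_\xi\equiv0$ if and only if $F$ is not rough in direction $d$. One implication follows from the right side of (3.1), and the other from $a(w^n)/\alpha_{w^n}\to0$. Second, let $F=f^\alpha$ with $f,b\in C^2$, so that $F(\bar x)=f(\bar x)$. Solving $Y_\xi=0$ for $F$ shows that
$$\text{if an admissible past exists and } f^\alpha\notin C^1(Q),\text{ then } f^\alpha\text{ is rough in direction } d.\tag{3.2}$$

For any word $w$, put $z=L_w\bar x$. The definitions give
$$Y_{\xi w}(x)=\frac{Y_\xi(L_wx)-Y_\xi(z)}{R_\xi(z)\alpha_w(\bar x)},\qquad R_{\xi w}(x)=\frac{R_\xi(L_wx)\alpha_w(x)}{R_\xi(z)\alpha_w(\bar x)}.\tag{3.3}$$
Define the continuous function $Z_\xi=(F\,\partial R_\xi+\partial\Gamma_\xi)/R_\xi$.

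**Lemma 3.2.** *For admissible $\zeta,\tilde\zeta$,*
$$Y_{\tilde\zeta w}(x)-Y_{\zeta w}(x)=\frac{a(w)}{\alpha_w(\bar x)}\Big(v\,(Z_{\tilde\zeta}-Z_\zeta)(L_w\bar x)+o(1)\Big)$$
*as $|w|\to\infty$, uniformly in $w$ and $x$.*

*Proof.* The points $L_wx$ and $z$ differ only in the last coordinate, by $a(w)v$. By (3.1) and uniform continuity,
$$Y_\zeta(L_wx)-Y_\zeta(z)=R_\zeta(z)\big[F(L_wx)-F(z)+a(w)(vZ_\zeta(z)+o(1))\big].$$
Insert this in (3.3), do the same for $\tilde\zeta$, and subtract. ∎

Now fix a probability vector $p$ with positive entries. Let $\omega\in\mathcal I^{\mathbb Z}$ have law $\mathbb P=p^{\mathbb Z}$, and let $T$ be the left shift. Put $\xi=(\omega_n)_{n\le0}$, and let $X=(U,V)$ be the point common to all $Q_{\omega_1\cdots\omega_n}$. Set
$$h=H_p(i_d\mid i'),\qquad\chi=\chi_d(p),\qquad\lambda=-\mathbb E\log|\alpha_{\omega_1}(X\circ T)|>0.$$
Until the end of Proposition 4.3 we assume that
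$$h>\lambda\quad\text{and}\quad F\text{ is rough in direction }d.\tag{3.4}$$
Then $\lambda<h\le\chi$, so $\xi$ is almost surely admissible by the ergodic theorem.

**Proposition 3.3.** *The random function $Z_\xi$ is not almost surely equal to a fixed function.*

*Proof.* Suppose that $Z_\xi$ is the same for all $\xi$ in a set $\Xi$ of full measure. Since $p$ is positive, we may assume that $\Xi$ is closed under appending words.

We claim that $\partial R_\xi/R_\xi$ does not depend on $\xi\in\Xi$. Under (H1) it vanishes. Under (H2), if it differed for $\xi$ and $\xi'$ on an open set, we could solve $Z_\xi=Z_{\xi'}$ for $F$ there. Then $F$ would be $C^1$ on some $Q_w$, and hence on $Q$, contrary to (3.4).

It follows that $R_\xi=R$, $\Gamma_\xi$ and $Y_\xi=Y$ do not depend on $\xi\in\Xi$. By (3.3),
$$Y(L_wx)-Y(L_w\bar x)=R(L_w\bar x)\alpha_w(\bar x)Y(x).\tag{3.5}$$
Put $\Delta(u)=Y(u,1)$. Take $v=1$ in (3.5), and sum over the words $w$ of length $n$ whose first $d-1$ indices form a given word $w'$. The sum telescopes to
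$$\Delta(L_{w'}u)=\Delta(u)\sum_wR(L_w\bar x)\alpha_w(\bar x).\tag{3.6}$$

Suppose that the factors are positive. For typical $w'$ there are at least $e^{nh-o(n)}$ terms of size at least $e^{-n\lambda-o(n)}$, by the ergodic theorem. Since $\Delta$ is bounded and $h>\lambda$, we get $\Delta\equiv0$.

Otherwise (H1) holds, and (3.6) says that $\Delta\circ L_{w'}$ is a constant multiple of $\Delta$. If $\Delta(u_0)\ne0$, let the cells of $w'$ shrink to $u_0$. These multiples converge uniformly to the constant $\Delta(u_0)$, so $\Delta$ is constant. Then all line sums equal $1$, which is excluded. Again $\Delta\equiv0$.

By (3.5), $Y(u,\cdot)$ now vanishes at the partition points of every generation. Hence $Y\equiv0$, which contradicts roughness. ∎

## 4. A lower bound on every grid

In this section we show that the values of a typical magnification have a distribution of dimension one, and we deduce the lower bound.

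Let $e=(\xi,(\omega_n')_{n\ge1})$. Thus $e$ determines $U$ and leaves only the last indices of $\omega_1,\omega_2,\dots$ unknown. Put $Y=Y_\xi(X)$, and let $\theta_e$ be the conditional law of $Y$ given $e$. By (3.3),
$$Y=A_n\cdot(Y\circ T^n)+B_n,\qquad A_n=\prod_{j<n}A_1\circ T^j,\qquad|A_n|\asymp|\alpha_{\omega_1\cdots\omega_n}|.\tag{4.1}$$
The product formula follows from the second identity in (3.3). The coefficients $A_n,B_n$ are functions of $(e,\omega_1,\dots,\omega_n)$, which carries the same information as $e\circ T^n$. Given this information, $Y\circ T^n$ has law $\theta_{e\circ T^n}$. Put
$$\gamma=H(\omega_1\mid e,Y),\qquad\delta=(h-\gamma)/\lambda.$$
The next lemma is the Ledrappier–Young argument in our setting; compare [10, 15].

**Lemma 4.1.** *Almost surely, $\theta_e$ has local dimension $\delta$ at $Y$, and $\dim_HG(F(U,\cdot))\ge\delta+\gamma/\chi$. In particular $0\le\delta\le1$.*

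*Proof.* Let $M_m(\omega,r)$ be the conditional probability, given $e$, that a sample has the same letters $\omega_1,\dots,\omega_m$ as $\omega$ and a value of $Y$ within $r$ of $Y(\omega)$. Put $g_r=-\log(M_1/M_0)\ge0$ and $\iota=-\log p(\omega_1\mid\omega_1')$.

By differentiation of measures, $g_r$ converges almost surely to $g=-\log\mathbb P(\omega_1\mid e,Y)$ as $r\to0$. A finite family of intervals has a subfamily with the same union and overlap at most two. This gives $\mathbb P(\sup_rg_r>y)\le2\,\#\mathcal I\exp(-y)$. Therefore $\mathbb E\sup_{r\le r_0}|g_r-g|\to0$ as $r_0\to0$.

By (4.1), $M_m(\omega,r)=\exp(-\sum_{j<m}\iota\circ T^j)\,M_0(T^m\omega,r/|A_m|)$. Iterating the case $m=1$ gives, for $m\le n$,
$$-\log M_m(\omega,|A_n|)=\sum_{j<n}\iota(T^j\omega)-\sum_{m\le j<n}g_{|A_n/A_j|}(T^j\omega)-\log M_0(T^n\omega,1).$$
Restrict $n$ to the visits to a set of positive measure on which $M_0(\cdot,1)$ is bounded below. The ratios of consecutive visit times tend to one. Since $|A_n/A_j|$ is exponentially small in $n-j$, the ergodic theorem yields
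$$-\log M_m(\omega,|A_n|)=nh-(n-m)\gamma+o(n),\qquad-\log|A_n|=n\lambda+o(n).$$
The case $m=0$ proves the first assertion.

Next take $m=\lfloor(1-\varepsilon)n\lambda/\chi\rfloor$. The run of equal last indices starting at position $m+1$ has length $o(m)$. Hence $V$ is at distance at least $\exp(-m\chi-o(m))>|A_n|$ from the ends of its interval of generation $m$. So $M_m(\omega,|A_n|)$ bounds the conditional measure of the ball of radius $|A_n|$ about $(V,Y)$. Letting $\varepsilon\to0$, we see that the conditional law of $(V,Y)$ has lower local dimension at least $\delta+\gamma/\chi$. By (3.1), this law is carried by a Lipschitz image of $G(F(U,\cdot))$. ∎

Let $\mathcal D_n$ be the dyadic partition of $\mathbb R$ into intervals of length $2^{-n}$, and put
$$I_{n,m}(y)=-\log_2\frac{\theta_e(\mathcal D_{n+m}(y))}{\theta_e(\mathcal D_n(y))},$$
with value $\infty$ when the numerator vanishes. We use the following immediate fact twice.

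$(*)$ *An interval of $\mathcal D_n$ contains at most $2^y$ intervals of $\mathcal D_{n+m}$ on which $I_{n,m}\le y$.*

The next lemma is a form of Hochman's uniform entropy dimension [11].

**Lemma 4.2.** *For every $\delta'>\delta$,*
$$\lim_{m\to\infty}\limsup_{K\to\infty}\frac1K\sum_{n=1}^K\mathbb P\big(I_{n,m}(Y)>\delta'm\big)=0.$$

*Proof.* Let $\tau=\tau(n)$ be the first $j$ with $|A_j|\le2^{-n}$. Then $\tau\le Cn$ and $|A_\tau|\ge2^{-n}/C$, and each $j$ equals $\tau(n)$ for at most $C$ values of $n$. Fix $\varepsilon>0$. By Lemma 4.1, the probability of
$$\Omega_m=\{|Y|\le m,\ M_0(\omega,C2^{-m})\le2^{-(\delta-\varepsilon)m}\}$$
tends to one.

Condition on $e,\omega_1,\dots,\omega_\tau$. If $T^\tau\omega\in\Omega_m$, then by (4.1) $Y$ lies in one of $2m+2$ prescribed intervals of $\mathcal D_n$. Moreover, its interval of $\mathcal D_{n+m}$ has conditional probability at most $2^{-(\delta-\varepsilon)m}$. By $(*)$ and stationarity,
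$$\frac1K\sum_{n=1}^K\mathbb P\big(I_{n,m}(Y)\le(\delta-2\varepsilon)m\big)\le(2m+2)2^{-\varepsilon m}+C^2\,\mathbb P(\Omega_m^c).\tag{4.2}$$

The event $\theta_e(\mathcal D_n(Y))<n^{-2}M_0(\omega,2^{-n})$ has probability $O(n^{-2})$. By the Borel–Cantelli lemma, the local dimension can therefore be computed with dyadic intervals. Telescoping gives $K^{-1}\sum_{n\le K}I_{n,m}(Y)\to\delta m$ almost surely. Finally, every $I\ge0$ satisfies
$$(\delta'-\delta)\mathbf 1_{I>\delta'm}\le I/m-\delta+2\varepsilon+\mathbf 1_{I\le(\delta-2\varepsilon)m}.$$
Average over $n\le K$. The left side is bounded, so we may take expectations, let $K\to\infty$, and use (4.2). Then let $m\to\infty$ and $\varepsilon\to0$. ∎

**Proposition 4.3.** *Under (3.4), $\delta=1$. Consequently, almost surely,*
$$\dim_HG(F(U,\cdot))\ge1+(h-\lambda)/\chi.$$

*Proof.* Suppose that $\delta<\delta'<1$. Let $\eta=\eta(\omega)$ be the conditional law of $V$ given $(e,Y)$. We have $\gamma=h-\delta\lambda>0$, while $(e,V)$ determines $\omega_1$ almost surely. Hence $\operatorname{Var}\eta>0$ with positive probability.

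*Step 1: changing the distant past.* For $k\ge1$, obtain $\tilde\omega$ from $\omega$ by replacing the letters at positions $\le-k$ with independent copies. The two pasts are $\zeta w$ and $\tilde\zeta w$, where $|w|=k$. Put $\tilde Y=Y(\tilde\omega)$, $\tilde\eta=\eta(\tilde\omega)$ and
$$\Lambda=(Z_{\tilde\zeta}-Z_\zeta)(L_w(U,0)),\qquad t=\frac{\Lambda\,a(w)}{\alpha_w(U,0)}.$$
Both $\Lambda$ and $t$ are functions of $\mathbf e=(e,\tilde\zeta)$.

The variables $\zeta$, $\tilde\zeta$ and $L_wX=X\circ T^{-k}$ are independent. Their laws do not depend on $k$, and the last has full support. By mixing, they are jointly asymptotically independent of $\eta$. Also $|L_wX-L_w(U,0)|\le\bar a^k$. Proposition 3.3 therefore gives $c_0>0$ such that
$$\mathcal E_k=\{c_0<|\Lambda|<1/c_0,\ \operatorname{Var}\eta>c_0\}$$
has probability at least $c_0$ for all large $k$. By Lemma 3.2,
$$\tilde Y-Y=t\,(V+o(1))\quad\text{on }\{|\Lambda|>c_0\}.\tag{4.3}$$
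The error is bounded by a function of $\mathbf e$ that tends to zero in probability as $k\to\infty$.

The measurable function $\eta$ can be approximated in mean by functions of finitely many letters. So, in the Wasserstein distance $W_1$,
$$\mathbb E\,W_1(\eta,\tilde\eta)\to0\qquad(k\to\infty).\tag{4.4}$$

*Step 2: alternate resampling.* Fix a large $m$ and put $L=4^m$. We work conditionally on $\mathbf e$. Let $\mathsf s_0$ be the sequence of last indices of $\omega_1,\omega_2,\dots$. We construct a Markov chain $\mathsf s_0,\dots,\mathsf s_{2L}$ of such sequences, and a subscript $j$ denotes evaluation at $(\mathbf e,\mathsf s_j)$.

- For odd $j$, draw $\mathsf s_j$ from the conditional law of the sequence given $\mathbf e$ and $Y=Y_{j-1}$.
- For even $j$, draw $\mathsf s_j$ from its conditional law given $\mathbf e$ and $\tilde Y=\tilde Y_{j-1}$.

Every pair $(\mathbf e,\mathsf s_j)$ has exactly the law of $(\mathbf e,\mathsf s_0)$. Odd steps preserve $Y$ and $\eta$, and even steps preserve $\tilde Y$ and $\tilde\eta$. By (4.4), all the measures $\eta_j,\tilde\eta_j$ are at mean distance $o(1)$ from $\eta_0$ as $k\to\infty$.

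Given the history of the chain, $V_j$ has law $\eta_{j-1}$ or $\tilde\eta_{j-1}$, because the additional past in $\mathbf e$ is independent of everything else. Successive quantile couplings therefore give variables $V_1',\dots,V_{2L}'$ with $\mathbb E|V_j-V_j'|\to0$ which, given $(\mathbf e,\mathsf s_0)$, are independent with law $\eta_0$. Since
$$Y_{2j}-Y_{2j-2}=(\tilde Y-Y)_{2j-1}-(\tilde Y-Y)_{2j},$$
equation (4.3) gives, on $\mathcal E_k$,
$$Y_{2L}-Y_0=t(S+\varepsilon_k),\qquad S=\sum_{j=1}^L(V'_{2j-1}-V'_{2j}),\qquad\mathbb P(\mathcal E_k,\ |\varepsilon_k|>1)\to0.$$

Condition on a value of $(\mathbf e,\mathsf s_0)$ in $\mathcal E_k$. Then $S$ is a sum of $4^m$ independent, identically distributed, centred variables in $[-1,1]$, each of variance at least $2c_0$. By the Berry–Esseen theorem, $S$ lies in any given interval of length $3$ with probability at most $C2^{-m}$. By Chebyshev's inequality, $|S|>m2^m$ has probability at most $m^{-2}$.

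Define the integer $n$ by $2^{-n-m}\le|t|<2^{1-n-m}$. If $|S|\le m2^m$ and $|\varepsilon_k|\le1$, then $Y_{2L}$ lies in one of $Cm$ prescribed intervals of $\mathcal D_n$. Moreover, its interval of $\mathcal D_{n+m}$ confines $S$ to an interval of length $3$. By $(*)$,
$$\limsup_{k\to\infty}\mathbb P\big(\mathcal E_k,\ I_{n,m}(Y_{2L})\le\delta'm\big)\le m^{-2}+Cm2^{-(1-\delta')m}.$$
For large $m$ the right side is less than $c_0/2$. Since $(\mathbf e,Y_{2L})$ has the law of $(\mathbf e,Y)$, we obtain for $k\ge k(m)$
$$\mathbb P\big(c_0<|\Lambda|<1/c_0,\ I_{n,m}(Y)>\delta'm\big)\ge c_0/2.\tag{4.5}$$

*Step 3: counting scales.* Put $\ell_k=\log_2(|\alpha_w(X)|/a(w))$. This is a Birkhoff sum for $T^{-1}$ of a bounded function with mean $(\chi-\lambda)/\log2>0$. On the event in (4.5) we have $|n+m-\ell_k|\le C_1$, where $C_1$ does not depend on $m$. Choose $J$ such that
$$\mathbb P(\ell_j>2C_1\text{ for all }j\ge J)>1-c_0/4.$$
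Let $\mathcal B_k$ be the event, depending only on $\omega$, that both of the following hold:

- $I_{n,m}(Y)>\delta'm$ for some $n\ge1$ with $|n+m-\ell_k|\le C_1$;
- $\ell_{k+j}-\ell_k>2C_1$ for all $j\ge J$.

By (4.5), stationarity and $\ell_k\to\infty$, we have $\mathbb P(\mathcal B_k)\ge c_0/5$ for all large $k$. For a fixed $\omega$, one value of $n$ can serve at most $J$ of the events $\mathcal B_k$. Also $n\le C_2k$. Hence
$$\liminf_{K\to\infty}\frac1K\sum_{1\le n\le C_2K}\mathbb P\big(I_{n,m}(Y)>\delta'm\big)\ge\frac{c_0}{5J}.$$
The constants do not depend on $m$, so this contradicts Lemma 4.2. Thus $\delta=1$ and $\gamma=h-\lambda$, and Lemma 4.1 gives the last assertion. ∎

**Theorem 4.4.** *Let $F$ satisfy (H1) or (H2) on any grid. If $F$ is rough in direction $k$ and $D^k>d$, then $\dim_HG(F)\ge D^k$.*

*Proof.* We use the slicing inequality [9, 2.10.25]: if the sections of $E\subset\mathbb R^m\times\mathbb R^l$ over all points of $A\subset\mathbb R^m$ have Hausdorff dimension at least $y>0$, then $\dim_HE\ge\dim_HA+y$.

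Take an ordering that ends in $k$ and relabel it as $1,\dots,d$. Let $p$ be positive with $h>\lambda$. By the law of large numbers, the conditional law of the $j$-th coordinate of $X$ given the earlier ones has local dimension $H_j/\chi_j$. By induction and slicing, every set of full measure for $U$ has dimension at least $\sum_{j<d}H_j/\chi_j$. Slicing once more, Proposition 4.3 gives
$$\dim_HG(F)\ge\sum_{j<d}\frac{H_j}{\chi_j}+1+\frac{h-\lambda}{\chi_d}.\tag{4.6}$$
Since $H_j\le\chi_j$, the condition $h>\lambda$ holds whenever the right side exceeds $d$.

Under (H1), $\lambda=\chi_0$, so the right side is $D_\prec(p)$. Approximate a maximizer by positive vectors. Under (H2), apply (4.6) to the $n$-th iterate. There $\lambda\le\chi_0+C$ and $\chi_d\ge cn$, so the right side is at least $D_\prec(p)-O(1/n)$. Optimize, and let $n\to\infty$ along a sequence that realizes $D^k$. ∎

## 5. Hausdorff and box dimensions of the graph

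In this section we prove matching upper bounds and obtain the main theorems.

Put $s_i=\|\alpha_i\|_\infty$ and $s_w=\prod_js_{w_j}$. For $\omega\in\mathcal I^{\mathbb N}$ and $t\in\mathbb N$, let $n_k$ be the least $n$ with $a_k(\omega|n)\le e^{-t}$, and let $n_*=\min_kn_k$. The *approximate cube* $\mathcal C_t(\omega)$ consists of the sequences whose $k$-th indices agree with those of $\omega$ up to position $n_k$, for every $k$. These sets partition $\mathcal I^{\mathbb N}$, and each codes a box with sides comparable to $e^{-t}$. Put
$$\mathcal M_t(\omega)=\max_{0\le m\le n_*}\ \max_k\frac{s_{\omega|m}}{a_k(\omega|m)}.$$
We write $P_n$ for the empirical distribution of the letters of $\omega|n$.

**Lemma 5.1.** *For each $t$, let $\mathcal N_t$ be a family of measures of mass at most one on $\mathcal I^{\mathbb N}$, whose cardinality is bounded by a polynomial in $t$. Put*
$$\Phi_t(\omega)=\min_{\nu\in\mathcal N_t}\frac1t\log\frac{\mathcal M_t(\omega)}{\nu(\mathcal C_t(\omega))}.$$
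*Then $\overline{\dim}_BG(F)\le\limsup_t\sup_\omega\Phi_t(\omega)$ and $\dim_HG(F)\le\sup_\omega\liminf_t\Phi_t(\omega)$.*

*Proof.* By (2.1), $|F(L_ix)-F(L_iy)|\le s_i|F(x)-F(y)|+C|x-y|$. Apply this $n_*$ times. It shows that the oscillation of $F$ on the box coded by $\mathcal C_t(\omega)$ is at most $Cte^{-t}\mathcal M_t(\omega)$. So the graph above this box is covered by $Ct\mathcal M_t(\omega)$ cubes of side $e^{-t}$.

The sum of $\mathcal M_t$ over the approximate cubes with $\Phi_t\le y$ is at most $\#\mathcal N_t\,e^{yt}$. This gives the first bound. For the second, take the union of these covers over all $t\ge t_0$ and let $t_0\to\infty$. ∎

Each measure used below is specified by boundedly many integers of size $O(t)$. We let $\mathcal N_t$ contain all of them.

Let $\sigma\in[0,1)$ be the least nonnegative number for which each of the vectors
$$\pi^k_i=s_i\,|Q_i|\,a_k(i)^{\sigma-1},\qquad k=1,\dots,d,$$
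has total mass at most one. Call $k$ *critical* if $\pi^k$ has mass one. If $\sigma>0$, a critical direction exists.

Write $\mathrm{KL}(p\|\pi)=\sum_ip_i\log(p_i/\pi_i)$. For an ordering that ends in $k$,
$$\mathrm{KL}(p\|\pi^k)=\chi_0-H_k+\sigma\chi_k+\sum_{j\ne k}(\chi_j-H_j).\tag{5.1}$$
Therefore
$$D_\prec(p)=d+\sigma-\frac{\mathrm{KL}(p\|\pi^k)}{\chi_k}-\sum_{j\ne k}(\chi_j-H_j)\Big(\frac1{\chi_j}-\frac1{\chi_k}\Big).\tag{5.2}$$

Let $(m,k)$ attain the maximum in $\mathcal M_t(\omega)$. Use the measure under which the letters are independent, with law $P_m$ up to position $m$ and law $(|Q_i|)_i$ afterwards. It gives
$$t\,\Phi_t(\omega)\le dt+\sigma\log\frac1{a_k(\omega|m)}-m\,\mathrm{KL}(P_m\|\pi^k)+O(1).\tag{5.3}$$
Here $\mathrm{KL}\ge0$ and $a_k(\omega|m)\ge ce^{-t}$. Hence, on every grid,
$$\overline{\dim}_BG(F)\le d+\sigma.\tag{5.4}$$

**Proposition 5.2.** *We have $\dim_HG(F)\le\max\{d,D(s)\}$ in each of the following cases:*

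1. *each of the $d$ partitions is uniform;*
2. *$d=1$;*
3. *$d=2$ and $\min_Q|\alpha_i|\ge\max\{a_1(i),a_2(i)\}$ for all $i$.*

*Proof.* (1) Assume $N_1\le\dots\le N_d$, so that $n_k=\lceil t/\log N_k\rceil$ is nonincreasing in $k$. With $\beta_k$ as in Proposition 2.2, put
$$S_k(m)=\sum_{j\le m}\beta_k(\omega_j),\qquad S_k^*(n)=\max_{0\le m\le n}S_k(m).$$
Then $\mathcal M_t=N_d^{S_d^*(n_d)}$. Choose $m_k\le n_k$ with $S_k(m_k)=S_k^*(n_k)$.

Let $\nu$ draw the letters independently, and the indices of each letter in order. At position $j$, the $k$-th index follows (2.3) if $j\le m_k$ and is uniform otherwise. Then
$$\nu(\mathcal C_t(\omega))=\prod_kN_k^{-n_k+S_k(m_k)-S_{k-1}(m_k)}\ge ce^{-dt}\prod_kN_k^{S_k^*(n_k)-S_{k-1}^*(n_k)}.$$
Put $\varphi_k(y)=S_k^*(\lceil y\rceil)/y$. We obtain
$$\Phi_t\le d+\max\{\beta_0,0\}+\sum_{k=1}^{d-1}\Big[\varphi_k\Big(\frac t{\log N_{k+1}}\Big)-\varphi_k\Big(\frac t{\log N_k}\Big)\Big]+O(1/t).$$
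Each $\varphi_k$ is bounded away from $y=0$. So the integral of the last sum against $dt/t$ over $[1,K]$ stays bounded as $K\to\infty$, and the lower limit of the sum is at most zero. Rounding $t$ to an integer changes the sum by $O(1/t)$. Now apply Lemma 5.1 and Proposition 2.2.

(2) If $\sigma>0$, then $D(s)=1+\sigma$ by (5.2). So (5.4) suffices, whether or not $\sigma=0$.

(3) Here $s_{\omega|m}/a_k(\omega|m)$ is nondecreasing in $m$, so $\mathcal M_t\asymp e^ts_{\omega|n_*}$. Suppose that $n_1\ge n_2$; the other case is symmetric. Draw the first indices from the first marginal of $P_{n_1}$, and the second indices from the conditional distributions of $P_{n_2}$. Since $n_k\chi_k(P_{n_k})=t+O(1)$, for the ordering $1\prec2$ we get
$$\Phi_t\le D_\prec(P_{n_2})+\varphi(n_1)-\varphi(n_2)+O(1/t),\qquad\varphi(n)=\frac{H_1(P_n)}{\chi_1(P_n)}.$$
Note that $\varphi(n+1)-\varphi(n)\to0$, and that $n_1,n_2$ have bounded increments in $t$.

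If $n_1-n_2$ is bounded along a sequence of values of $t$, use that sequence. Otherwise $n_1-n_2$ eventually has one sign, say positive. Then choose $t\to\infty$ so that $\varphi(n_1)\to\liminf_n\varphi(n)$. In both cases $\liminf_t\Phi_t\le D(s)$. ∎

**Theorem 5.3.** *Let $F$ satisfy (H1) or (H2), and suppose that one of the three cases of Proposition 5.2 holds. If $D\le d$, then $\dim_HG(F)=d$. If $D>d$ and $k$ is a dominant direction, then either $\partial F/\partial x_k$ exists and is continuous on $Q$, or*
$$\dim_HG(F)=D.$$
*If $F=f^\alpha$ with $f,b\in C^2(Q)$, the first alternative means that $f^\alpha\in C^1(Q)$.*

*Proof.* The graph projects onto $Q$, so its dimension is at least $d$. The three cases pass to iterates. Hence Proposition 5.2 gives $\dim_HG(F)\le\max\{d,D\}$ under either hypothesis. Theorem 4.4 gives the lower bound. When $D>d$, its proof provides $p$ with $\lambda<h\le\chi$, and thus an admissible past. The last assertion follows from (3.2). ∎

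**Theorem 5.4.** *Let $F$ satisfy (H1) on any grid. Suppose that $\sigma>0$ and that $F$ is rough in every critical direction. Then*
$$\dim_BG(F)=d+\sigma.$$
*Moreover, $\dim_HG(F)=\dim_BG(F)$ if and only if the following holds for some critical $k$: under $\pi^k$, the indices $i_j$ with $\chi_j(\pi^k)<\chi_k(\pi^k)$ are independent, and each is distributed according to the lengths of its partition.*

*Proof.* Let $k$ be critical, say $k=d$, and take $p=\pi^d$. By (5.1), $h>\lambda$. Hence $Y_\xi$ exists almost surely, and it is nonzero by roughness. Fix $\varepsilon>0$. By (3.1), for all large $n$ there is a set of words $w$ of length $n$, of total $p$-weight at least $1/2$, for which
$$\int\operatorname{osc}_vF(L_w(u,v))\,du\ge c|\alpha_w|,\qquad|\log a(w)+n\chi|\le\varepsilon n.$$
Put $r=e^{-n(\chi+\varepsilon)}$. In a section with $u$ fixed, a column of width $r$ overlaps at most two of the corresponding intervals. Counting squares in each section and integrating in $u$, we find that the graph meets at least
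$$cr^{-d}\sum_w|\alpha_w|\frac{|Q_w|}{a(w)}=cr^{-d}\sum_wp_wa(w)^{-\sigma}\ge\frac c2\,r^{-d}e^{n\sigma(\chi-\varepsilon)}$$
cubes of the $r$-mesh. Together with (5.4), this gives the box dimension.

For critical $k$ and any $j$, apply Jensen's inequality to $\sum_i\pi^k_i(a_j(i)/a_k(i))^{\sigma-1}\le1$. It gives $\chi_j(\pi^k)\le\chi_k(\pi^k)$. So we may order the directions by increasing $\chi_j(\pi^k)$ with $k$ last. By (5.2), the stated condition is then equivalent to $D_\prec(\pi^k)\ge d+\sigma$. If it holds, Theorem 4.4 shows that the dimensions agree.

Conversely, suppose that $\dim_HG(F)=d+\sigma$, and let $\varepsilon$ be small. By Lemma 5.1 there is $\omega$ with $\Phi_t(\omega)\ge d+\sigma-\varepsilon$ for all large $t$. For such $t$, inequality (5.3) forces
$$n_k-C\varepsilon t\le m\le n_*,\qquad\mathrm{KL}(P_m\|\pi^k)\le C\varepsilon.$$
Thus $k$ is critical, and $P_{n_*}$ is within $C\sqrt\varepsilon$ of $\pi^k$ by Pinsker's inequality. The increments of $n_*$ are bounded, and $P_{n+1}-P_n\to0$. So for large $n$, all $P_n$ are within $C\sqrt\varepsilon$ of a single critical vector $\pi$.

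Now use $\nu=\pi^{\mathbb N}$, and order the directions by increasing $\chi_j(\pi)$. Up to errors that tend to zero with $\varepsilon$, we have
$$\frac{n_j}t=\frac1{\chi_j},\qquad-\frac1t\log\nu(\mathcal C_t)=\sum_j\frac{H_j}{\chi_j},\qquad\frac1t\log\mathcal M_t=1-\frac{\chi_0}{\chi_k},$$
with all quantities evaluated at $\pi$. Hence $D_\prec(\pi)\ge d+\sigma-o(1)$ as $\varepsilon\to0$. There are finitely many critical vectors, so one of them satisfies $D_\prec(\pi)\ge d+\sigma$. ∎

The condition holds when $d=1$, on uniform cubic grids, and on every grid when all $|\alpha_i|$ are equal. On a uniform $N\times M$ grid with $N<M$, it says that the sums $\sum_j|\alpha_{ij}|$ do not depend on $i$. For $f^\alpha$ with $f,b\in C^2$, (3.2) reduces the roughness hypothesis to $f^\alpha\notin C^1(Q)$. Together with Proposition 2.2 and (5.4), this proves the two formulas in the introduction.

### 5.1 Numerical examples

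**Example 5.1.** Take the uniform $2\times4$ grid, any $f\in C^2$, and $f-b=\psi:=x_1(1-x_1)x_2(1-x_2)$. Let $\alpha_{1j}=0.9$ and $\alpha_{2j}=0.1$. The function $f^\alpha-f$ is nonnegative and vanishes for $x_2=0$. It is at least $0.9^n\psi(x)$ at $L_{(1,1)}^nx$, so $f^\alpha$ is rough in the second direction. Therefore
$$\dim_HG(f^\alpha)=1+\log_2(\sqrt{3.6}+\sqrt{0.4})\approx2.339,\qquad\dim_BG(f^\alpha)=2.5.$$
With factors $0.6$ and $0.01$, the Hausdorff dimension is $2$ and the box dimension is $2+\log_41.22\approx2.143$.

**Example 5.2.** In [6, Example 3.1], $f(x)=2\sin2x$ and $b=S_{n,\rho}f$ with $\rho\in C^2$. There are nine intervals with lengths $a_i\in[0.10,0.13]$ and a common factor $\alpha$. Let $\alpha>0.13$, and suppose that $f^\alpha$ is $C^1$. Put $y=(f^\alpha-b)'$. Since $b'(0)=b'(1)=0$, differentiating (2.1) at the endpoints gives
$$y(0)=\frac{a_1f'(0)}{a_1-\alpha}<0,\qquad y(1)=\frac{a_9f'(1)}{a_9-\alpha}>0.$$
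Differentiability at the first interior node requires $y(1)/a_1=y(0)/a_2$, which is impossible. So for every $n$, both dimensions equal $1+\sigma$, where $\alpha\sum_ia_i^\sigma=1$. For $\alpha=0.8,\,0.5,\,0.3$ this is approximately $1.90,\,1.68,\,1.45$.

**Example 5.3.** Let $\phi\in C^1(\mathbb R^d/\mathbb Z^d)$, let $N\ge2$ be an integer, and let $1/N<\alpha<1$. The function $W(x)=\sum_{n\ge0}\alpha^n\phi(N^nx)$ satisfies (H1), and every direction is dominant. Hence either $W$ is $C^1$, or $\dim_HG(W)=d+1+\log_N\alpha$.

## 6. α-Fractal functions in Hölder spaces

In this section we show that the $C^1$ hypothesis cannot be replaced by a Lipschitz or Hölder hypothesis. The box dimension keeps its expected value, but the Hausdorff dimension can drop.

**Theorem 6.1.** *Divide $[0,1]$ into $N$ equal intervals. Let $\alpha_i\in(1/N,1)$ be constants, and put $\kappa=\sum_i\alpha_i$ and $f=0$. There is a base function $b$ with*
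$$\dim_HG(f^\alpha)<\dim_BG(f^\alpha)=1+\log_N\kappa.$$
*If the $\alpha_i$ are not all equal, $b$ can be chosen Lipschitz. If they are all equal, $b$ can be chosen Hölder continuous with any prescribed exponent $\mu<1$.*

*Proof.* In the first case put $\mu=1$. In the second, increase $\mu$ if necessary so that $\alpha_iN^\mu>1$. Put $p_i=\alpha_i/\kappa$ and $\bar\alpha=\max_i\alpha_i$.

*Step 1: the base function.* We construct a $\mu$-Hölder distribution function $g_0$ on $[0,1]$ such that
$$\sum\{p_w:\ |w|=k,\ g_0\text{ is not constant on }Q_w\}\le Ce^{-2ck}.\tag{6.1}$$
In the first case, $\sum_i\log(Np_i)<0$. For suitable $c$ and $C$, the law of large numbers gives positive Lebesgue measure to the set of points whose codes satisfy $p_{\omega|k}\le CN^{-k}e^{-2ck}$ for all $k$. Take the distribution function of normalized Lebesgue measure on this set. In the second case, use the uniform measure on a Cantor set that keeps $N^j-1$ out of $N^j$ intervals at each stage, with $j$ large.

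Decrease $c$ so that $p_1e^c<1$, and put $g=\min\{g_0,1-g_0\}$. For a large integer $\ell$, let $\psi(x)=g(N^\ell x)$ on $[0,N^{-\ell}]$ and $\psi=0$ elsewhere. Take $b=-\psi$ and $F=f^\alpha$. Then $F\ge0$, $F(0)=0$, and for $|w|=k$,
$$F(L_wx)=\alpha_wF(x)+\sum_{m=1}^k\alpha_{w|m}\,\psi(L_{w_{m+1}\cdots w_k}x).\tag{6.2}$$

*Step 2: the box dimension.* Since $\alpha_iN^\mu>1$, the sum in (6.2) has $\mu$-Hölder seminorm at most $C_\ell\alpha_w$. On the other hand $F(L_1^kx)\ge\alpha_1^k\psi(x)$, so $F$ is not $\mu$-Hölder. Fix $x,y$ with $|F(x)-F(y)|>C_\ell|x-y|^\mu$. Then (6.2) shows that the oscillation of $F$ on $Q_w$ is comparable to $\alpha_w$. Hence $\dim_BG(F)=1+\log_N\kappa$.

*Step 3: exceptional words.* Let $\mathcal W$ consist of the words $1^\ell y$ such that $g$ is not constant on $Q_y$, where $y$ may be empty. By (6.1),
$$\epsilon_\ell:=\sum_{z\in\mathcal W}p_ze^{c|z|}\le C(p_1e^c)^\ell\to0\qquad(\ell\to\infty).$$
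For $|w|=2n$, let $E(w)$ be the set of positions covered by subwords that belong to $\mathcal W$. Fix $\varepsilon>0$. Call $w$ *bad* if $\#E(w)>2\varepsilon n$, and *good* otherwise.

A finite family of intervals has a disjoint subfamily that covers half of its union. So a bad word contains disjoint subwords from $\mathcal W$ of total length at least $\varepsilon n$. Disjoint subwords are independent. Summing over their positions and values gives, for $\ell$ large in terms of $\varepsilon$,
$$\sum_{w\text{ bad}}p_w\le e^{-c\varepsilon n}(1+\epsilon_\ell)^{2n}\le e^{-c\varepsilon n/2}.$$
By Step 2, the graph above the bad cells is covered by $C(N\kappa)^{2n}e^{-c\varepsilon n/2}$ squares of side $N^{-2n}$.

*Step 4: good words give few values.* Let $E^+$ consist of $E(w)$, the positions immediately following its elements, and the last $\ell$ positions. For good $w$ and large $n$, we have $\#E^+\le5\varepsilon n$.

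Take $x=0$ in (6.2). A term with $m\le2n-\ell$ vanishes unless $1^\ell$ starts at position $m+1$. In that case its value of $\psi$ is determined by the longest subword from $\mathcal W$ starting there, together with the next letter if there is one. Hence $F(L_w0)$ is determined by

- the set $E^+$ and the letters of $w$ on it;
- the number of occurrences of each letter before each position of $E^+$.

The latter data form $N$ nondecreasing sequences of length at most $5\varepsilon n$ with values at most $2n$. By binomial estimates, $F(L_w0)$ takes at most $e^{\vartheta n}$ values as $w$ ranges over the good words. Here $\vartheta=\vartheta(\varepsilon)$ tends to zero with $\varepsilon$ and does not depend on $\ell$.

Inside a cell $Q_y$ with $|y|=n$, the oscillation of $F$ on each cell of generation $2n$ is at most $C\alpha_y\bar\alpha^n$. So the graph above the good cells is covered by
$$Ce^{\vartheta n}\sum_{|y|=n}(1+\alpha_y\bar\alpha^nN^n)=C(N\kappa)^ne^{\vartheta n}(\kappa^{-n}+\bar\alpha^n)$$
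squares of side $N^{-n}$. Choose $\varepsilon$ so that $e^\vartheta\max\{1/\kappa,\bar\alpha\}<1$, and then choose $\ell$. For some exponent smaller than $1+\log_N\kappa$, the Hausdorff sums of both covers tend to zero as $n\to\infty$. ∎

When all factors equal $\alpha$, extend $\psi$ periodically and put $W(x)=\sum_{n\ge0}\alpha^n\psi(N^nx)$. Then $F\circ L_1=\alpha W$. So $W$ has a $\mu$-Hölder generator, is not itself $\mu$-Hölder, and satisfies $\dim_HG(W)<\dim_BG(W)=2+\log_N\alpha$. The dichotomy of [16, Theorem F], proved there for $r>1$, therefore holds for $r=1$ by Example 5.3 and fails for every $r<1$.

## 7. Conclusion

We have determined the Hausdorff dimension of rough fractal interpolation functions on all uniform grids, on all partitions of an interval, and on planar grids that are fine relative to the scaling factors. For constant factors on any grid, we have found the box dimension and decided when the two dimensions coincide. In these cases the dimensions depend only on the grid and the scaling factors. A smooth neural network operator can therefore be refined to improve the approximation without changing the dimension, as long as the resulting function stays rough. For Lipschitz or Hölder base functions this independence fails.

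One case remains open. On non-uniform grids with $d\ge3$, and on non-uniform planar grids with small factors, we prove the lower bound $D$ but obtain equality only under the criterion of Theorem 5.4. The self-affine sponges of Das and Simmons [8] suggest that non-stationary measures may be needed there.
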